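\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Rough fields and viability]{Time-dependent rough fields and the viability theorem for closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kinzebulatov showed that a set defined by regular $C^1$ constraints is invariant under a system with summable impulses if, at each boundary point, the normal component of the right-hand side is a non-positive distribution. We extend this theorem to arbitrary closed subsets of $\R^n$ and to time-dependent rough fields of finite $p$-variation. Apart from a bounded Lipschitz drift, the fields are assumed to be smooth in space with bounded derivatives. The normal component is defined as a uniform limit of Riemann sums. For every $p$, its non-positivity at the proximal normals is sufficient for invariance from all initial times. For $p<4$ it is also necessary, and for each $p>4$ we give an example where it is not. When the normals are averaged with the help of a Gaussian random function, the condition becomes necessary and sufficient for every $p$.
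\end{abstract}

\maketitle

\section{Introduction}

In 1942 M.~Nagumo \cite{Nag} found that one can decide whether the solutions of a differential equation stay in a closed set $M \subset \R^n$ by inspecting the right-hand side at the boundary of $M$. J.-M.~Bony \cite{Bony} expressed the condition through the balls which touch $M$ from outside. Let
\begin{equation*}
\mathcal N=\bigl\{(x,\nu):\ x \in M,\ |\nu| \leq 1,\ (\nu,y-x) \leq \tfrac12|y-x|^2 \text{ for all } y \in M\bigr\}.
\end{equation*}
The positive multiples of such vectors $\nu$ are the \textit{proximal normals} to $M$ at $x$. A Lipschitz field $f$ keeps its trajectories in $M$ if and only if $(\nu,f(x)) \leq 0$ on $\mathcal N$. We use the term of \cite{Kin} for this invariance property, but we require it for all initial times.

\begin{definition}
The set $M$ has the \textit{property of viability} for a system if, for every $t_0$, every solution with $x(t_0) \in M$ satisfies $x(t) \in M$ for $t \geq t_0$.
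\end{definition}

D.~Kinzebulatov \cite{Kin} studied this property for the system
\begin{equation}
\label{sys0}
\dot x=f(t,x)+g(t,x)v,
\end{equation}
where $f$, $g$ are Lipschitz in $x$, $f$ is continuous in $t$, and $g$ may have jumps in $t$. The input $v$ lies in the space $\mathcal T'$ of distributions with dynamic test functions. It is the sum of a continuous function and a locally summable series of delta-functions with continuous shapes (see Example \ref{eximp}).

\begin{theorem}[{\cite[Theorem 6]{Kin}}]
\label{kin}
Let $M$ be given by finitely many constraints $\eta_i \leq 0$ of class $C^1$, and let the gradients of the active constraints be linearly independent at each $x \in \partial M$. If
\begin{equation}
\label{kincond}
\bigl(\nabla\eta_i(x),f(\cdot,x)+g(\cdot,x)v\bigr) \leq 0 \quad \text{in } \mathcal T'
\end{equation}
for all $x \in \partial M$ and all $i$ active at $x$, then $M$ has the property of viability for \eqref{sys0}.
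\end{theorem}

Condition \eqref{kincond} is linear in the right-hand side, and the point $x$ in it is frozen. As long as $v=\dot u$ with $u$ of bounded variation, a change of time turns \eqref{sys0} into an ordinary differential equation \cite{BR}; invariance for impulsive systems of this kind is also treated in \cite{PSO}. When the variation is infinite, the distribution $v$ may no longer determine the motion, as the following well-known example shows.

\begin{example}
Let $f=0$ and let $g$ have the columns $g_1=(1,0)$, $g_2=(0,\sin x_1)$. The functions $u_k=k^{-1/2}(\cos kt,\sin kt)$ tend to zero uniformly, but the solutions of \eqref{sys0} with $v=\dot u_k$ tend to those of $\dot x=\frac12[g_1,g_2]=(0,\frac12\cos x_1)$. The limit input $v=0$ satisfies \eqref{kincond} for the half-plane $x_2 \leq 0$, and yet the limit solution starting at the origin leaves this half-plane.
\end{example}

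The theory of rough paths \cite{Lyo,FV} supplies the missing information by adding iterated integrals to $u$. In that setting L.~Coutin and N.~Marie \cite{CM} characterized invariance of convex sets for autonomous coefficients, provided that $u$ oscillates strongly in all directions. For non-convex sets they gave a sufficient condition involving all points of the space, and a necessary one for compact sets and zero drift. S.~Tappe \cite{Tap} characterized invariant $C^3$ submanifolds of a Banach space for truly rough inputs with H\"older exponent above $1/3$. For Brownian inputs see \cite{DF}, and for fractional Brownian inputs with Hurst index above $1/2$ see \cite{CR,NR}. The oscillation hypotheses of \cite{CM,Tap} force the columns of $g$ to be tangent to $M$. They therefore exclude the situation of Theorem \ref{kin}, where the input may push inwards and compensate an outward drift.

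In this paper the closed set is arbitrary, no oscillation is assumed, and the right-hand side is a time-dependent rough field $F$ of finite $p$-variation. It need not be built from finitely many vector fields. We consider the inequality
\begin{equation}
\label{nag}
\bigl(\nu,F(\cdot,x)\bigr) \leq 0 \quad \text{uniformly in } (x,\nu) \in \mathcal N,
\end{equation}
whose left-hand side is defined by uniformly convergent Riemann sums (Definition \ref{defineq}). The results are as follows.

1) For every $p$, condition \eqref{nag} implies viability. For $p<4$ it is equivalent to viability (Theorem \ref{main}). Theorem \ref{kin} is a special case (Corollary \ref{corkin}).

2) For every $p>4$ there is a domain in $\R^3$ with $C^2$ boundary which has the property of viability for a $p$-rough field, while the Riemann sums at one of its normals are unbounded above (Theorem \ref{counter}).

3) For every $p$, viability is equivalent to an averaged form of \eqref{nag}. There $x$ is the point at which a Gaussian random function attains its maximum on $M$, and $\nu$ is the gradient at that point (Theorem \ref{aver}).

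Unlike the papers cited above, we assume that the rough part of $F$ is infinitely differentiable in $x$. We do not decide whether \eqref{nag} is necessary for $p=4$.

The main point of the proof is that the expected maximum of a Gaussian function over $M$ reacts smoothly to deformations of $M$, however irregular $M$ is. The exponent $4$ appears when the randomness is removed. Only a one-sided second-order bound then survives, and along a commutator of two flows run for time $\rho$ it gives an error of order $\rho^4$.

\subsection{Notations}
We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, $c^+=\max\{c,0\}$, and $\|Y\|_k=\max_{j \leq k}\sup_x|D^jY(x)|$, with operator norms for the derivatives. The space of continuous functions vanishing at infinity, with the norm $\|\cdot\|_0$, is $C_0(\R^n)$. The set $M$ is always closed and non-empty.

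Let $\mathcal X$ be the space of vector fields on $\R^n$ with all the norms $\|\cdot\|_k$ finite. A subset of $\mathcal X$ is \textit{bounded} if each of these norms is bounded on it. Let $\mathcal G$ be the group of diffeomorphisms $\psi$ with $\psi-\id$, $\psi^{-1}-\id \in \mathcal X$. A subset of $\mathcal G$ is \textit{bounded} if these differences form a bounded subset of $\mathcal X$. Products of maps are compositions, $e^Y$ is the time-one map of $\dot x=Y(x)$, and $[Y,Z]=(DZ)Y-(DY)Z$. A \textit{bracket of length $j$} in $Y$, $Z$ is a field $[W_1,[W_2,\dots,[W_{j-1},W_j]\dots]]$ with all $W_i \in \{Y,Z\}$.

A \textit{control} is a continuous function $\omega(s,t) \geq 0$, $0 \leq s \leq t \leq T$, which vanishes for $s=t$ and is superadditive: $\omega(s,r)+\omega(r,t) \leq \omega(s,t)$. For a partition $P$, the sum $\sum_P$ runs over its intervals $[s,t]$, $|P|$ is its mesh, and $\omega_P$ is the largest value of $\omega$ on its intervals. The constants $C$ may change from line to line.

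We shall twice recover a vector field from the iterates of its time-one map, as in \cite{GV}. The tool is Newton's formula: for each $J \geq 1$ there are numbers $c_j$ such that every polynomial $\pi$ of degree at most $J$ satisfies
\begin{equation}
\label{newton}
\pi'(0)=\sum_{j=0}^{J-1}c_j\bigl(\pi(j+1)-\pi(j)\bigr), \qquad \sum_{j=0}^{J-1}c_j=1.
\end{equation}

\section{Systems with rough fields}

\subsection{Rough fields}
We describe a rough system by its flow and an approximate logarithm of the flow, following I.~Bailleul and S.~Riedel \cite{Bai,BaiR}.

\begin{definition}
\label{deffield}
Let $p \geq 1$. A \textit{$p$-rough field} $F$ on $[0,T]$ consists of the following data.

1) A bounded family $\Psi_{st} \in \mathcal G$ with $\Psi_{rt}\Psi_{sr}=\Psi_{st}$ for $0 \leq s \leq r \leq t \leq T$.

2) Fields $X_{st} \in \mathcal X$ such that, for some control $\omega$ and some $\theta>1$,
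\begin{equation*}
\|X_{st}\|_k \leq C_k\,\omega(s,t)^{1/p} \quad (k \geq 0), \qquad \|\Psi_{st}-e^{X_{st}}\|_0 \leq C\omega(s,t)^\theta.
\end{equation*}

3) A bounded drift $b(t,x)$, measurable in $t$ and Lipschitz in $x$ uniformly in $t$.

The \textit{increments} of $F$ are $F_{st}=X_{st}+B_{st}$, where $B_{st}=\int_s^t b(r,\cdot)\,dr$.
\end{definition}

We assume, as we may, that $\omega(s,t) \geq t-s$. Since $\omega$ is bounded, $p$ may be increased and $\theta$ decreased. We decrease $\theta>1$ finitely many times without further notice. When an interval $[s,t]$ is given, we write $\omega=\omega(s,t)$ and $\eps=\omega^{1/p}$. We have $\|\Psi_{st}-\id\|_0 \leq C\eps$. The second derivatives of $\Psi$ are bounded, so interpolation gives
\begin{equation}
\label{cont}
\|\Psi_{rT}-\Psi_{tT}\|_0 \leq C\eps, \qquad \|D\Psi_{rT}-D\Psi_{tT}\|_0 \leq C\eps^{1/2} \qquad (s \leq r \leq t).
\end{equation}

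Solutions of the system
\begin{equation}
\label{sys}
\dot x=F(t,x)
\end{equation}
are defined by variation of constants. A function $x(\cdot)$ is a \textit{solution} if $z(t)=\Psi_{tT}(x(t))$ is absolutely continuous and
\begin{equation}
\label{zeq}
\dot z(t)=D\Psi_{tT}(x(t))\,b(t,x(t)).
\end{equation}
As an equation for $z$, this is a Carath\'eodory equation with a bounded Lipschitz right-hand side. Hence the initial value problem has a unique solution, which is continuous. We denote by $\Phi_{st}$ the map $x(s) \mapsto x(t)$. Viability means that $\Phi_{st}(M) \subset M$ for all $s \leq t$.

\begin{example}
\label{eximp}
Consider the system of Theorem \ref{kin} on a compact time interval, with $f$, $g$ bounded and Lipschitz in $x \in \R^n$. The input consists of a continuous function $v_0$ and of impulses at times $\tau_k$. The $k$-th impulse has a profile $v_k$ on $[-\frac12,\frac12]$, the componentwise product of its size and its shape, and $\sum_{k \geq 1}\int|v_k|<\infty$. By \cite[Theorem 3]{Kin}, the continuous part of a solution has the derivative $f+gv_0$, and the jump at $\tau_k$ follows the equation $dx/ds=g(\tau_k,x)(s)v_k(s)$. Here $g(\tau_k,x)(\cdot)$ is the dynamic value of $g$, which is constant if $g$ is continuous in $t$.

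Replace each point $\tau_k$ by a copy of $[-\frac12,\frac12]$ with the measure $(2^{-k}+|v_k(s)|)\,ds$, and keep the measure $dt$ elsewhere. Take the distribution function of the resulting finite measure as the new time. The system becomes $\dot x=b$, where $b=f+gv_0$ at the ordinary points and $b=g(\tau_k,x)(s)v_k(s)/(2^{-k}+|v_k(s)|)$ on the $k$-th copy. This is a $1$-rough field with $X=0$ and $\Psi=\id$.
\end{example}

\begin{example}
\label{exrde}
Let $g(t,x)$ be smooth and bounded with all its derivatives, let $f$ satisfy 3), and let $\mathbf u$ be a weakly geometric $p$-rough path over $u$. Put $N=\lfloor p\rfloor$, $b=f$ and $\omega(s,t)=t-s+\|\mathbf u\|^p_{p\text{-var};[s,t]}$. Let $\Psi$ be the flow of $dx=g(t,x)\,d\mathbf u$. Let $X_{st}$ be the field obtained by substituting the columns of $g(s,\cdot)$ into the Lie polynomial $\log\mathbf u_{st}$. For instance, if $2 \leq p<3$ and $A$ is the L\'evy area of $\mathbf u$, then
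\begin{equation*}
X_{st}=\sum_i (u^i_t-u^i_s)\,g_i(s,\cdot)+\sum_{i<j}A^{ij}_{st}\,[g_i(s,\cdot),g_j(s,\cdot)].
\end{equation*}
Adjoin $t$ to the state and to the input. The maps $\Psi_{st}^{\pm1}$ have uniformly bounded derivatives of all positive orders, and $\Psi_{st}$ differs from its Euler approximation of order $N$ by $O(\eps^{N+1})$ \cite[Proposition 11.11, Corollary 10.15]{FV}. In this approximation the terms with a time derivative of $g$ are $O((t-s)\eps)$, and the other terms agree with the Taylor expansion of $e^{X_{st}}$ up to $O(\eps^{N+1})$. Thus \eqref{sys0} with $v=\dot{\mathbf u}$ is given by a $p$-rough field, with $\theta=(N+1)/p$.
\end{example}

\begin{lemma}
\label{lemflow}
Let $N=\lfloor p\rfloor$ and $s \leq r \leq t$. Up to errors $O(\omega^\theta)$ in the norm $\|\cdot\|_0$,

{\rm 1)} the map $\Phi_{st}$ equals $e^{F_{st}}$;

{\rm 2)} the field $X_{srt}:=X_{st}-X_{sr}-X_{rt}$ is a linear combination, with universal coefficients, of the brackets of lengths $2,\dots,N$ in $X_{sr}$, $X_{rt}$.
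\end{lemma}

\begin{proof}
1) A solution with $x(s)=x$ stays within $C\eps$ of $x$ on $[s,t]$. By \eqref{cont} and \eqref{zeq},
\begin{equation*}
z(t)=\Psi_{tT}(\Psi_{st}x)+D\Psi_{tT}(\Psi_{st}x)B_{st}(x)+O(\omega\eps^{1/2}).
\end{equation*}
Applying $\Psi_{tT}^{-1}$ we get $\Phi_{st}=\Psi_{st}+B_{st}+O(\omega\eps^{1/2})$. The integral equations for the two exponentials give $e^{F_{st}}=e^{X_{st}}+B_{st}+O(\omega\eps)$, and the claim follows.

2) The fields $X_{sr}/\eps$, $X_{rt}/\eps$, $X_{st}/\eps$ lie in a fixed bounded set. Let $V$ be the Campbell--Hausdorff series of $X_{sr}$, $X_{rt}$ truncated at length $N$. Then $e^{X_{rt}}e^{X_{sr}}=e^V+O(\eps^{N+1})$ (see \cite{Hor,NSW}), so the flow property of $\Psi$ gives $\|e^{X_{st}}-e^V\|_0 \leq C\omega^\theta$. The same bound follows for the first $N$ iterates of these two maps. For $Y=X_{st}$ and for $Y=V$, apply \eqref{newton} to the Taylor polynomial of $\tau \mapsto e^{\tau Y}x$ of degree $N$:
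\begin{equation*}
Y=\sum_{j=0}^{N-1}c_j\bigl(e^{(j+1)Y}-e^{jY}\bigr)+O(\eps^{N+1}).
\end{equation*}
Subtraction gives $\|X_{st}-V\|_0 \leq C\omega^\theta$.
\end{proof}

\subsection{Inequalities for rough fields}
The increments $F_{st}$ are not additive. For this reason the existence of the normal component is a part of the condition.

\begin{definition}
\label{defineq}
Let $\Lambda$ be a set of linear functionals on bounded Lipschitz vector fields. We say that $\lambda(F) \leq 0$ \textit{uniformly in} $\lambda \in \Lambda$ if the following holds for every $[t_0,t_1] \subset [0,T]$. The sums $\sum_P\lambda(F_{st})$ over partitions $P$ of $[t_0,t_1]$ converge as $|P| \to 0$, uniformly in $\lambda$, to finite limits $I_\lambda(t_0,t_1) \leq 0$.
\end{definition}

The limit $I_\lambda$ is additive, and $\lambda(F)$ is the non-positive distribution $\frac{d}{dt}I_\lambda(0,t)$. Condition \eqref{nag} refers to the functionals $Y \mapsto (\nu,Y(x))$. For $X=0$ it says that, for each $(x,\nu) \in \mathcal N$, we have $(\nu,b(t,x)) \leq 0$ for almost all $t$.

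\begin{lemma}
\label{lemsaks}
If $\lambda(F) \leq 0$ uniformly in $\lambda \in \Lambda$, then for partitions $P$ of $[0,T]$
\begin{equation}
\label{plus}
\sup_{\lambda \in \Lambda}\sum_P\lambda(F_{st})^+ \to 0 \qquad (|P| \to 0).
\end{equation}
\end{lemma}

\begin{proof}
This is the Saks--Henstock argument. Given $\varkappa>0$, let $|P|$ be so small that the sums over all refinements of $P$ are within $\varkappa$ of $I_\lambda(0,T)$ for all $\lambda$. Fix $\lambda$, keep the family $P^+$ of those intervals of $P$ on which $\lambda(F_{st})>0$, and refine the other intervals indefinitely. In the limit $\sum_{P^+}\lambda(F_{st}) \leq \sum_{P^+}I_\lambda(s,t)+\varkappa \leq \varkappa$.
\end{proof}

\section{Random normals}

In this section and the next one we replace $p$ by $2$ if $p<2$. We fix, in the following order, several numbers which depend only on $n$ and $p$. Let $N=\lfloor p\rfloor$ and let $K>2p$ be an integer. Put $a=2$ if $p<4$ and $a=K/2-2$ if $p \geq 4$. In both cases $2+a>p$, so there is $\beta \in (0,1)$ with $2+a\beta>p$. Put
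\begin{equation*}
\alpha=\frac{1-\beta}{2p}, \qquad \gamma=\frac{1}{1-\alpha/2}.
\end{equation*}
Finally, take an integer $l>n+2n/\alpha$ and put $m=2l+2n+2K(4n+1)$.

\subsection{The expected maximum}
Let $h_k$ ($k \in \mathbb Z_+^n$) be the Hermite basis of $L^2(\R^n)$, let $|k|=k_1+\dots+k_n$, and let $\|u\|_{(j)}^2=\sum_k(1+|k|)^j(u,h_k)_{L^2}^2$. For integers $j \geq 0$ this norm is equivalent to the sum of the $L^2$ norms of $x^{k}\partial^{k'}u$ over $|k|+|k'| \leq j$, as is seen with the creation and annihilation operators. For $L \geq 1$ let $\Pi_L$ be the orthogonal projection onto the span $E_L$ of the $h_k$ with $|k| \leq L$. The dimension of $E_L$ is comparable to $L^n$. Sobolev's inequality gives
\begin{equation}
\label{herm}
\|u\|_0 \leq C\|u\|_{(n)}, \qquad \|u-\Pi_Lu\|_0 \leq CL^{(n-j)/2}\|u\|_{(j)} \quad (j \geq n).
\end{equation}

Let $\xi_k$ be independent standard normal variables. For $0<\delta \leq 1$ put
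\begin{equation*}
\zeta=\varphi+\delta\xi, \qquad \varphi(x)=e^{-|x|^2/2}, \qquad \xi=\sum_k(1+|k|)^{-m/2}\xi_kh_k.
\end{equation*}
Note that $\varphi$ is a multiple of $h_0$. Since $m>2l+2n+2$, the variable
\begin{equation*}
\Xi=\sup_x\,\langle x\rangle^{2l}\bigl(|\xi|+|\nabla\xi|+|D^2\xi|\bigr)(x) \leq C\|\xi\|_{(2l+n+2)}
\end{equation*}
is square integrable.

For $u \in C_0(\R^n)$ let $\mu(u)=\sup_Mu^+$. The functional $\mu$ is $1$-Lipschitz. If $\mu(u)>0$, let $x_u$ be the lexicographically first point of $M$ at which $u=\mu(u)$; it is a Borel function of $u$. For $\psi \in \mathcal G$ we define
\begin{equation*}
H(\psi)=\E\,\mu(u), \qquad \lambda_\psi(Y)=\E\bigl[(\nabla u(x_u),Y(x_u));\ \mu(u)>0\bigr], \qquad \text{where } u=\zeta\circ\psi.
\end{equation*}
We write $\lambda_\psi^\delta$ when $\delta$ varies. For $\psi$ in a bounded set and all $\psi',\chi \in \mathcal G$ we have
\begin{gather}
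\label{lip}
|H(\psi)-H(\psi')| \leq C\|\psi-\psi'\|_0, \qquad |\lambda_\psi(Y)| \leq C\sup_x\,\langle x\rangle^{-2l}|Y(x)|,\\
\label{semi}
H(\psi\chi) \geq H(\psi)+\lambda_\psi(\chi-\id)-C\|\chi-\id\|_0^2,
\end{gather}
with constants independent of $M$ and $\delta$. The bounds \eqref{lip} follow from $\E\,\Xi<\infty$. To get \eqref{semi}, use Taylor's formula in $\mu(u\circ\chi) \geq u(\chi(x_u))$ if $\mu(u)>0$, and use $\mu(u\circ\chi) \geq 0$ otherwise.

Let $\psi^\tau=\psi e^{\tau Y}+\tau c$, where $Y \in \mathcal X$ and $c \in \R^n$. The function $\tau \mapsto H(\psi^\tau)$ is Lipschitz, and $(\psi^\tau)^{-1}\psi^{\tau+h}=\id+h\bigl(Y+(D\psi^\tau)^{-1}c\bigr)+O(h^2)$. Using \eqref{semi} with both signs of $h$ we obtain
\begin{equation}
\label{der}
\frac{d}{d\tau}H(\psi^\tau)=\lambda_{\psi^\tau}\bigl(Y+(D\psi^\tau)^{-1}c\bigr) \quad \text{for almost all } \tau.
\end{equation}

The next lemma replaces a small deformation of $\zeta$ by a weight close to $1$. It is an approximate formula of Cameron--Martin type, in which only the low frequencies are transformed.

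\begin{lemma}
\label{lemgauss}
Fix $\delta$, a bounded set $\mathcal B \subset \mathcal G$ and a constant $C_1$. Let $\eps>0$ be small enough, and let $\chi_\tau \in \mathcal G$ $(|\tau| \leq 2K)$ be a smooth family with
\begin{equation*}
\chi_0=\id, \qquad \|\partial_\tau^j\chi_\tau\|_m \leq C_1\eps^j \quad (1 \leq j \leq 2K).
\end{equation*}
Then for each $\psi \in \mathcal B$ there is a random polynomial $w(\tau)=1+\sum_{j=1}^{2K-1}w_j\tau^j$, with $|w_j| \leq C\eps^{1/2}$ almost surely, such that
\begin{equation*}
\bigl|\E\,\Delta(\zeta\circ\psi\chi_\tau)-\E\bigl[w(\tau)\Delta(\zeta\circ\psi)\bigr]\bigr| \leq C\eps^K \qquad (|\tau| \leq 2K)
\end{equation*}
for every $2$-Lipschitz functional $\Delta$ on $C_0(\R^n)$ with $\Delta(0)=0$.
\end{lemma}

\begin{proof}
Replacing $\chi_\tau$ by $\psi\chi_\tau\psi^{-1}$ and $\Delta$ by $\Delta(\cdot\circ\psi)$, we may assume that $\psi=\id$.

1) Let $L=\eps^{-1/(4n+1)}$ and $d=\dim E_L$, and give $E_L$ the norm $\|\cdot\|_{(m)}$. The functions $\zeta'=\Pi_L\zeta$ and $\zeta''=\zeta-\zeta'$ are independent. The first one is a normal vector in $E_L$ with mean $\varphi$ and covariance $\delta^2I$. In particular,
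\begin{equation}
\label{mom}
\E\|\zeta'\|_{(m)}^j \leq C_jd^{j/2} \qquad (j \geq 1).
\end{equation}
Define $A_\tau u=\Pi_L(u\circ\chi_\tau)$ for $u \in E_L$. The chain rule gives $\|\partial_\tau^j(u\circ\chi_\tau)\|_{(m)} \leq C\eps^j\|u\|_{(m+j)}$ for $0 \leq j \leq 2K$. Hence
\begin{equation}
\label{op}
A_0=I, \qquad \|\partial_\tau^jA_\tau\| \leq C(\eps L^{1/2})^j,
\end{equation}
and $\|A_\tau^{\pm1}\| \leq 2$ for small $\eps$. We have
\begin{equation*}
\zeta\circ\chi_\tau-(A_\tau\zeta'+\zeta'')=(I-\Pi_L)(\zeta'\circ\chi_\tau)+\zeta''\circ\chi_\tau-\zeta''.
\end{equation*}
Also $\E\|\zeta''\|_{(n)}^2 \leq CL^{2n-m}$. Together with \eqref{herm} and \eqref{mom}, this bounds the expected uniform norm of the right-hand side by $CL^{n-m/2} \leq C\eps^K$. So we may replace $\zeta\circ\chi_\tau$ by $A_\tau\zeta'+\zeta''$.

2) The law of $A_\tau\zeta'$ has, with respect to the law of $\zeta'$, the density
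\begin{equation*}
\varrho_\tau(u)=|\det A_\tau|^{-1}\exp\frac{\|u-\varphi\|_{(m)}^2-\|A_\tau^{-1}u-\varphi\|_{(m)}^2}{2\delta^2}.
\end{equation*}
On the ball $\mathcal U=\{\|u\|_{(m)} \leq d\}$, by \eqref{op} and the choice of $L$,
\begin{equation*}
|\partial_\tau^j\log\varrho_\tau| \leq Cd^2(\eps L^{1/2})^j \leq C\eps^{j/2} \qquad (1 \leq j \leq 2K).
\end{equation*}
As $\varrho_0=1$, it follows that $|\partial_\tau^j\varrho_\tau| \leq C\eps^{j/2}$ on $\mathcal U$. If $\zeta' \in \mathcal U$, let $w$ be the Taylor polynomial of $\varrho_\tau(\zeta')$ of degree $2K-1$ at $\tau=0$; then $|\varrho_\tau(\zeta')-w(\tau)| \leq C\eps^K$. Otherwise let $w=1$. By independence,
\begin{equation*}
\E\bigl[\Delta(A_\tau\zeta'+\zeta'');\ A_\tau\zeta' \in \mathcal U\bigr]=\E\bigl[\varrho_\tau(\zeta')\Delta(\zeta);\ \zeta' \in \mathcal U\bigr]=\E\bigl[w(\tau)\Delta(\zeta);\ \zeta' \in \mathcal U\bigr]+O(\eps^K).
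\end{equation*}
Both omitted events are contained in $\{\|\zeta'\|_{(m)}>d/2\}$, and the two values of $\Delta$ are at most $C(\|\zeta'\|_{(m)}+\|\zeta''\|_0)$ in modulus. By \eqref{mom} and Markov's inequality, these events contribute $O(d^{-j})$ for every $j$, and hence $O(\eps^K)$.
\end{proof}

\subsection{Brackets and Riemann sums}
Let $\mathcal B \subset \mathcal G$ and $\mathcal Y \subset \mathcal X$ be bounded. For $0 \leq R \leq 1$ let $\mathcal B_R$ consist of the finite products $\psi e^{\tau_1Y_1}\cdots e^{\tau_jY_j}$ with $\psi \in \mathcal B$, $Y_i \in \mathcal Y$ and $\sum|\tau_i| \leq R$. The set $\mathcal B_1$ is bounded, because such a product of exponentials is the flow, over time at most $1$, of a time-dependent field with values in $\pm\mathcal Y$. We introduce the seminorms
\begin{equation*}
q_R(Y)=\sup_{\psi \in \mathcal B_R}|\lambda_\psi(Y)| \leq C\|Y\|_0.
\end{equation*}

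Bony \cite{Bony} proved that the bracket of two fields tangent to a closed set is tangent to it. We need a quantitative form of this fact, in the spirit of the commutator estimates of \cite{Hor}.

\begin{lemma}
\label{lembr}
For $Y,Z \in \mathcal Y$, $\rho>0$ and $R+4\rho \leq 1$,
\begin{equation*}
q_R([Y,Z]) \leq C\rho^{-1}\bigl(q_{R+4\rho}(Y)+q_{R+4\rho}(Z)\bigr)+C\rho^a.
\end{equation*}
If $p<4$, then $C$ does not depend on $M$ and $\delta$.
\end{lemma}

\begin{proof}
Put $q=q_{R+4\rho}(Y)+q_{R+4\rho}(Z)$ and take $\psi \in \mathcal B_R$. Since $Y$ and $Z$ may be interchanged, it suffices to bound $\lambda_\psi([Y,Z])$ from above. Consider
\begin{equation*}
\Gamma_\rho=e^{\rho Z}e^{\rho Y}e^{-\rho Z}e^{-\rho Y}=\id+\rho^2[Y,Z]+\rho^3W+O(\rho^4),
\end{equation*}
where $W$ does not depend on $\rho$. Put $G(\tau)=H(\psi\Gamma_{\tau\rho})-H(\psi)$ for $|\tau| \leq 1$. Applying \eqref{der} to each of the four factors, we get $|G(\tau)| \leq 2\rho q$. Now add the inequalities \eqref{semi} for $\Gamma_{\tau\rho}$ and $\Gamma_{-\tau\rho}$. The terms with $W$ cancel, and
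\begin{equation}
\label{sym}
2\tau^2\rho^2\lambda_\psi([Y,Z]) \leq G(\tau)+G(-\tau)+C\tau^4\rho^4.
\end{equation}
For $\tau=1$ this proves the lemma with $a=2$ and a constant independent of $M$ and $\delta$.

Let $p \geq 4$. We may assume that $\rho$ is small. Apply Lemma \ref{lemgauss} with $\chi_\tau=\Gamma_{\tau\rho}$, $\eps=\rho$ and $\Delta=\mu$. It gives a polynomial $\pi$ of degree less than $2K$ with $\pi(0)=0$ and $|G-\pi| \leq C\rho^K$ on $[-1,1]$. The values of $\pi$ on $[-1,1]$, and hence its coefficients, are $O(\rho q+\rho^K)$. Therefore
\begin{equation*}
G(\tau)+G(-\tau) \leq C\tau^2\rho q+C\rho^K.
\end{equation*}
With $\tau=\rho^{K/4}$, inequality \eqref{sym} gives $\lambda_\psi([Y,Z]) \leq Cq/\rho+C\rho^{K/2-2}$.
\end{proof}

Smoothness in $x$ allows us to move a supremum over $\psi$ inside a sum, at the cost of the exponent $\gamma$.

\begin{lemma}
\label{lemau}
Let $(Y_i)$ be a finite family in a fixed bounded subset of $\mathcal X$, and let $S=\sup_{\psi \in \mathcal B_R}\sum_i|\lambda_\psi(Y_i)|$. Then $\bigl(\sum_iq_R(Y_i)^\gamma\bigr)^{1/\gamma} \leq C(1+S)$, where $C$ does not depend on $M$, $\delta$, $R$ or the size of the family.
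\end{lemma}

\begin{proof}
Number the fields so that $q_R(Y_i)$ is non-increasing, and fix an index $J$. Let $L=J^{1/(l-n)}$ and $Y_i'=\langle x\rangle^{2l}\Pi_L(\langle x\rangle^{-2l}Y_i)$. The fields $\langle x\rangle^{-2l}Y_i$ are bounded in the norm $\|\cdot\|_{(2l-n)}$. By \eqref{herm} and \eqref{lip}, $q_R(Y_i-Y_i') \leq CL^{n-l}=C/J$.

The fields $Y_i'$ lie in a space of dimension at most $CL^n$. We use Auerbach's choice of a basis. Among the restrictions of the $\lambda_\psi$, $\psi \in \mathcal B_R$, to this space, select a basis $\lambda_1,\dots,\lambda_d$ of their span whose determinant is, in modulus, at least half the supremum of such determinants. By Cramer's rule every restriction has coordinates at most $2$ in modulus. Consequently
\begin{equation*}
Jq_R(Y_J) \leq C+\sum_{i \leq J}q_R(Y_i') \leq C+2\sum_{j \leq d}\sum_{i \leq J}|\lambda_j(Y_i')| \leq CJ^{n/(l-n)}(1+S).
\end{equation*}
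Since $n/(l-n)<\alpha/2$, the series $\sum_JJ^{\gamma(n/(l-n)-1)}$ converges.
\end{proof}

\begin{lemma}
\label{lemsum}
Fix $\delta$. Suppose that \eqref{plus} holds for $\Lambda=\{\lambda_\psi:\psi \in \mathcal B\}$ whenever $\mathcal B \subset \mathcal G$ is bounded. Then for each such $\mathcal B$ we have $\lambda_\psi(F) \leq 0$ uniformly in $\psi \in \mathcal B$. Moreover, there are $C,\sigma>0$ such that the limits $I_\psi$ satisfy
\begin{equation}
\label{rate}
\sum_P\sup_{\psi \in \mathcal B}\bigl|\lambda_\psi(F_{st})-I_\psi(s,t)\bigr| \leq C\omega_P^\sigma
\end{equation}
for every partition $P$ of a subinterval of $[0,T]$. If $p<4$, then $C$ and $\sigma$ depend only on $n$, $p$, $\mathcal B$, $\omega(0,T)$ and the constants in Definition {\rm\ref{deffield}}.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ consist of the fields with $\|Y\|_k \leq C_k$ for all $k$, where the $C_k$ are those of Definition \ref{deffield}, and of the brackets of lengths at most $N$ in pairs of such fields. We assume that $\theta \leq \min\{2,(2+a\beta)/p\}$. Let $0 \leq R<R+h \leq 1$, $0<\varkappa<1$ and $c=2p/\beta$. Below, no constant depends on $R$, $h$ or the partitions, and dependence on $\varkappa$ is shown by a subscript.

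1) We claim that for $s<r<t$
\begin{equation}
\label{defect}
q_R(X_{srt}) \leq \varkappa\,\omega^\alpha\bigl(q_{R+h}(X_{sr})+q_{R+h}(X_{rt})\bigr)+C_\varkappa h^{-c}\omega^\theta.
\end{equation}
Put $Y=X_{sr}/\eps$, $Z=X_{rt}/\eps$, $q=q_{R+h}(Y)+q_{R+h}(Z)$ and $\rho=\eps^\beta$. Suppose that $4N\rho \leq h$. By Lemma \ref{lembr} and induction on $j$, each bracket $W$ of length $2 \leq j \leq N$ in $Y$, $Z$ satisfies
\begin{equation*}
q_{R+4(N-j)\rho}(W) \leq C\bigl(\rho^{1-j}q+\rho^{a+2-j}\bigr).
\end{equation*}
Since $\eps \leq \rho$, this gives $\eps^jq_R(W) \leq C(\eps^{1-\beta}\eps q+\eps^{2+a\beta})$. By Lemma \ref{lemflow},
\begin{equation*}
q_R(X_{srt}) \leq C\omega^{2\alpha}\eps q+C\omega^\theta.
\end{equation*}
If $\eps \leq c_\varkappa h^{1/\beta}$ with $c_\varkappa>0$ small, then both $4N\rho \leq h$ and $C\omega^\alpha \leq \varkappa$, and \eqref{defect} follows. For larger $\eps$ we have $q_R(X_{srt}) \leq C \leq C_\varkappa h^{-c}\omega^\theta$.

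2) Let $P_*$ be any partition of $[0,T]$ such that $\sum_{P_*}\lambda_\psi(F_{st})^+ \leq 1$ for all $\psi \in \mathcal B_1$. By hypothesis, every sufficiently fine partition will do. In this step and the next one, all times and all division points belong to $P_*$. Put
\begin{equation*}
Q_R=\max_P\Bigl(\sum_Pq_R(X_{st})^\gamma\Bigr)^{1/\gamma}, \qquad \Theta=\varkappa Q_{R+h}+C_\varkappa h^{-c},
\end{equation*}
where $P$ runs over the partitions of $[0,T]$. These numbers are finite because $P_*$ is finite.

Let $\omega_1(s,t)$ be the largest sum of the terms $q_{R+h}(X)^\gamma$ over a partition of $[s,t]$. Put $\varpi=\omega+\omega_1/\omega_1(0,T)$, omitting the second term if $\omega_1(0,T)=0$. Then $\varpi$ is superadditive, $\varpi(0,T) \leq C$, and
\begin{equation*}
q_{R+h}(X_{sr})+q_{R+h}(X_{rt}) \leq 2Q_{R+h}\,\varpi(s,t)^{1-\alpha/2}.
\end{equation*}
With $\sigma=\min\{\alpha/4,(\theta-1)/2\}$, inequality \eqref{defect} gives $q_R(X_{srt}) \leq C\Theta\,\omega^\sigma\varpi(s,t)^{1+\sigma}$.

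Let $U_{st}$ be the difference between $X_{st}$ and the sum of $X$ over the intervals of $P_*$ contained in $[s,t]$. We remove the interior points one at a time, as in Young's argument \cite{You}. If $j$ of them are left, one has neighbours $s'$, $t'$ with $\varpi(s',t') \leq 2\varpi(s,t)/j$. Removing this point $r'$ changes the sum by $X_{s'r't'}$. Since $\sum j^{-1-\sigma}<\infty$, we get $q_R(U_{st}) \leq C\Theta\,\omega^\sigma\varpi(s,t)^{1+\sigma}$. Hence
\begin{equation}
\label{young}
\sum_Pq_R(U_{st}) \leq C\Theta\,\omega_P^\sigma.
\end{equation}

3) Let $\psi \in \mathcal B_R$. Since $|\lambda_\psi(B_{st})| \leq C(t-s)$, we have $\sum_{P_*}\lambda_\psi(X_{st})^+ \leq C$. Therefore, by \eqref{young},
\begin{equation*}
\sum_{P_*}|\lambda_\psi(X_{st})|=2\sum_{P_*}\lambda_\psi(X_{st})^+-\lambda_\psi(X_{0T})+\lambda_\psi(U_{0T}) \leq C(1+\Theta).
\end{equation*}
By \eqref{young} again, a bound of the same form holds for the sum over every $P \subset P_*$. Now Lemma \ref{lemau} gives
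\begin{equation*}
Q_R \leq C\varkappa Q_{R+h}+C_\varkappa h^{-c}.
\end{equation*}
We absorb the first term by the iteration of \cite{GG}. Fix $\varkappa$ with $C\varkappa \leq 2^{-c-1}$, and use the inequality with $R=1-2^{-j}$, $h=2^{-j-1}$ for $j=1,2,\dots$. Since $Q_1<\infty$, the remainder tends to zero, and $Q_{1/2} \leq C$ independently of $P_*$. Thus \eqref{young} with $R=0$, $h=1/2$ reads
\begin{equation}
\label{final}
\sum_Pq_0(U_{st}) \leq C\omega_P^\sigma \qquad (P \subset P_*).
\end{equation}

4) As $B_{st}$ is additive, $U_{st}$ is unchanged if $X$ is replaced by $F$. A partition of a subinterval can be completed to a partition of $[0,T]$ without increasing $\omega_P$. Compare two partitions of a subinterval with a fine common refinement. By \eqref{final}, the Riemann sums satisfy the Cauchy criterion uniformly in $\psi \in \mathcal B$. Their limits are non-positive by \eqref{plus}, and letting $|P_*| \to 0$ in \eqref{final} gives \eqref{rate}.

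Only the constant of Lemma \ref{lembr} could depend on $M$ or $\delta$, and for $p<4$ it does not.
\end{proof}

\section{Viability theorems and stability}

We begin with the averaged condition, for which no restriction on $p$ is needed.

\begin{theorem}
\label{aver}
Let $F$ be a $p$-rough field, $1 \leq p<\infty$. A closed set $M$ has the property of viability for \eqref{sys} if and only if, for every $\delta \in (0,1]$ and every bounded $\mathcal B \subset \mathcal G$,
\begin{equation}
\label{avcond}
\lambda_\psi^\delta(F) \leq 0 \quad \text{uniformly in } \psi \in \mathcal B.
\end{equation}
\end{theorem}

\begin{proof}
1) \textit{Necessity.} Fix $\delta$ and $\mathcal B$. We show that
\begin{equation}
\label{onestep}
\lambda_\psi(F_{st}) \leq C\omega(s,t)^\theta \qquad (\psi \in \mathcal B).
\end{equation}
This implies \eqref{plus}, and then \eqref{avcond} by Lemma \ref{lemsum}. We may assume that $\omega=\omega(s,t)$ is small.

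Let $k=m+2K$. Let $Y$ be the sum of $X_{st}$ and of the mollification of $B_{st}$ at the scale $\omega^{1/(2k)}$. Since $p \geq 2$, we have $\|Y\|_k \leq C\eps+C\omega^{1/2} \leq C\eps$. Since $B_{st}$ has Lipschitz constant at most $C\omega$, Lemma \ref{lemflow} gives
\begin{equation*}
\|Y-F_{st}\|_0+\|e^Y-\Phi_{st}\|_0 \leq C\omega^\theta.
\end{equation*}
Lemma \ref{lemgauss} applies to $\chi_\tau=e^{\tau Y}$. The polynomial $\pi(\tau)=\E[w(\tau)\mu(\zeta\circ\psi)]$ has bounded coefficients, $\pi(0)=H(\psi)$, and $H(\psi e^{\tau Y})=\pi(\tau)+O(\eps^K)$. By \eqref{semi},
\begin{equation*}
\tau\lambda_\psi(Y) \leq \tau\pi'(0)+C\tau^2+C\eps^K \qquad (0<\tau \leq 1).
\end{equation*}
Taking $\tau=\eps^{K/2}$ and recalling that $K>2p$, we get $\lambda_\psi(F_{st}) \leq \pi'(0)+C\omega^\theta$.

Put $\Delta(u)=\mu(u)-\mu(u\circ\Phi_{st})$. This functional is $2$-Lipschitz, and $\Delta \geq 0$ because $\Phi_{st}(M) \subset M$. By \eqref{lip} and a second use of Lemma \ref{lemgauss}, for $0 \leq j \leq 2K-2$ we have
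\begin{equation*}
\pi(j)-\pi(j+1)=\E\,\Delta(\zeta\circ\psi e^{jY})+O(\omega^\theta)=\E\bigl[w(j)\Delta(\zeta\circ\psi)\bigr]+O(\omega^\theta).
\end{equation*}
Formula \eqref{newton} with $J=2K-1$ now gives
\begin{equation*}
\pi'(0)=-\E\Bigl[\Delta(\zeta\circ\psi)\sum_jc_jw(j)\Bigr]+O(\omega^\theta).
\end{equation*}
The $c_j$ have both signs, but $\sum_jc_jw(j) \geq 1-C\eps^{1/2} \geq 0$ almost surely. Hence $\pi'(0) \leq C\omega^\theta$, which proves \eqref{onestep}.

2) \textit{Sufficiency.} By Lemmas \ref{lemsaks} and \ref{lemsum}, for each $\delta$ and each bounded $\mathcal B$,
\begin{equation}
\label{inside}
\sum_P\sup_{\psi \in \mathcal B}\lambda_\psi(F_{st})^+ \to 0 \qquad (|P| \to 0).
\end{equation}
Let $x(\cdot)$ be a solution with $x(t_0) \in M$, and let $z(\cdot)$ be as in \eqref{zeq}. Put $\psi_t=\Psi_{tT}-z(t)$, so that $\psi_t(x(t))=0$. The function
\begin{equation*}
G(t)=1-H(\psi_t)+2\delta\,\E\,\Xi
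\end{equation*}
is continuous and non-negative. Also $H(\psi_{t_0}) \geq \E\,\zeta(0)=1$, so $G(t_0) \leq C\delta$. Here and in the rest of the proof the constants do not depend on $\delta$.

For $t_0 \leq s<t$ and $0 \leq \tau \leq 1$ put $\psi^\tau=\psi_te^{\tau X_{st}}+\tau(z(t)-z(s))$. All these maps lie in one bounded set $\mathcal B$. We have $\psi^0=\psi_t$ and $\|\psi^1-\psi_s\|_0 \leq C\omega^\theta$. By \eqref{der} and \eqref{zeq},
\begin{equation*}
\frac{d}{d\tau}H(\psi^\tau)=\lambda_{\psi^\tau}(F_{st})+\lambda_{\psi^\tau}\bigl((D\psi^\tau)^{-1}V\bigr),
\end{equation*}
where
\begin{equation*}
V(x)=\int_s^t\bigl(D\Psi_{rT}(x(r))\,b(r,x(r))-D\psi^\tau(x)\,b(r,x)\bigr)\,dr.
\end{equation*}
By \eqref{cont}, $\|D\psi^\tau-D\Psi_{rT}\|_0 \leq C\eps^{1/2}$ and $|x-x(r)| \leq C|\psi_r(x)| \leq C(|\psi^\tau(x)|+\eps)$. Consequently
\begin{equation*}
|V(x)| \leq C(t-s)\bigl(|\psi^\tau(x)|+\eps^{1/2}\bigr).
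\end{equation*}

Let $u=\zeta\circ\psi^\tau$. If $\mu(u)>0$, put $y=\psi^\tau(x_u)$, so that $\zeta(y)=\mu(u)$. The integrand in $\lambda_{\psi^\tau}((D\psi^\tau)^{-1}V)$ is then $(\nabla\zeta(y),V(x_u))$. Since $|y||\nabla\varphi(y)|=|y|^2\varphi(y) \leq 2(1-\varphi(y))$, we have
\begin{equation*}
|y||\nabla\zeta(y)| \leq 2(1-\mu(u))+3\delta\Xi.
\end{equation*}
The right-hand side is also non-negative when $\mu(u)=0$, and its expectation is at most $2G(t)+C\eps$. Integration in $\tau$ therefore gives
\begin{equation*}
G(t)-G(s)=H(\psi_s)-H(\psi_t) \leq \sup_{\psi \in \mathcal B}\lambda_\psi(F_{st})^++C(t-s)G(t)+C\omega^\theta.
\end{equation*}
Sum over a partition and let its mesh tend to zero with $\delta$ fixed. By \eqref{inside}, $G(t) \leq C\delta+C\int_{t_0}^tG(r)\,dr$. Gronwall's lemma gives $G(t) \leq C\delta$.

As $\delta \to 0$, the value $H(\psi_t)$ tends to the maximum of $\varphi$ on the closed set $\psi_t(M)$. This maximum is therefore $1$. Hence $0 \in \psi_t(M)$, that is, $x(t) \in M$.
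\end{proof}

We now pass to the individual normals.

\begin{theorem}
\label{main}
Let $F$ be a $p$-rough field and let $M \subset \R^n$ be closed.

{\rm 1)} For every $p \geq 1$, condition \eqref{nag} implies that $M$ has the property of viability for \eqref{sys}.

{\rm 2)} If $p<4$, then $M$ has the property of viability for \eqref{sys} if and only if \eqref{nag} holds.
\end{theorem}

\begin{proof}
1) Let $u=\zeta\circ\psi$, $\mu(u)>0$ and $\nu_u=\nabla u(x_u)/\|u\|_2$. Since $u \leq u(x_u)$ on $M$, Taylor's formula shows that $(x_u,\nu_u) \in \mathcal N$. Moreover,
\begin{equation*}
\lambda_\psi(Y)=\E\bigl[\|u\|_2\,(\nu_u,Y(x_u));\ \mu(u)>0\bigr],
\end{equation*}
and $\E\|u\|_2$ is bounded when $\psi$ runs over a bounded set. Thus \eqref{nag} implies \eqref{avcond}, and Theorem \ref{aver} applies.

2) Let $p<4$, let $M$ have the property of viability, and let $(x,\nu) \in \mathcal N$. Move the origin to the point $x+\nu/2$. This does not change the constants in Definition \ref{deffield}. Now $x=-\nu/2$, and for $y \in M$
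\begin{equation*}
|y|^2=|y-x|^2-(\nu,y-x)+|x|^2 \geq \tfrac12|y-x|^2+|x|^2.
\end{equation*}
So $x$ is the only maximum point of $\varphi$ on $M$, and almost surely $x_\zeta \to x$ as $\delta \to 0$. By dominated convergence,
\begin{equation}
\label{limit}
\lambda^\delta_{\id}(Y) \to \tfrac12e^{-|\nu|^2/8}\,(\nu,Y(x))
\end{equation}
for every bounded continuous field $Y$.

By Theorem \ref{aver} and Lemma \ref{lemsaks}, the hypothesis of Lemma \ref{lemsum} holds for each $\delta$. We use \eqref{rate} with $\mathcal B=\{\id\}$. For any two partitions $P$, $P'$ of the same interval,
\begin{equation*}
\sum_P\lambda^\delta_{\id}(F_{st}) \leq C\omega_P^\sigma, \qquad \Bigl|\sum_P\lambda^\delta_{\id}(F_{st})-\sum_{P'}\lambda^\delta_{\id}(F_{st})\Bigr| \leq C(\omega_P^\sigma+\omega_{P'}^\sigma).
\end{equation*}
Since $p<4$, the constants do not depend on $\delta$ or on the set, and so they do not depend on $(x,\nu)$ either. Let $\delta \to 0$. By \eqref{limit} and $|\nu| \leq 1$, both inequalities hold for $(\nu,F_{st}(x))$, with $3C$ in place of $C$. They imply \eqref{nag}.
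\end{proof}

\begin{corollary}
\label{corkin}
Let the system \eqref{sys0} be as in Theorem {\rm\ref{kin}}, and let $M$ be any closed set. If $(\nu,f(\cdot,x)+g(\cdot,x)v) \leq 0$ in $\mathcal T'$ for all $(x,\nu) \in \mathcal N$, then the solutions starting in $M$ remain in $M$, also during the jumps. In particular, Theorem {\rm\ref{kin}} holds.
\end{corollary}

\begin{proof}
Consider a solution on a compact time interval. Multiply $f$ and $g$ by a non-negative Lipschitz function of $x$ which has compact support and equals $1$ on the range of the solution. The hypothesis is preserved, and we are in the setting of Example \ref{eximp}. As in the first step of the proof of \cite[Theorem 6]{Kin}, the inequality in $\mathcal T'$ splits into $(\nu,f+gv_0) \leq 0$ and $(\nu,g(\tau_k,x)(s)v_k(s)) \leq 0$. So $(\nu,b(\cdot,x)) \leq 0$ almost everywhere, and Theorem \ref{main} applies with $X=0$.

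Under the assumptions of Theorem \ref{kin}, the Lagrange multiplier rule represents each non-zero proximal normal as a non-negative combination of the gradients of the active constraints. Hence \eqref{kincond} implies the present hypothesis.
\end{proof}

Theorem \ref{main} also describes the non-smooth Lyapunov functions of \eqref{sys}.

\begin{corollary}
Let $F$ be a $p$-rough field and let $V:\R^n \to \R$ be continuous. Suppose that the epigraph of $V$ satisfies \eqref{nag} for the field $(F,0)$ on $\R^{n+1}$. Then $V$ is non-increasing along all solutions of \eqref{sys}, and every strict local minimum point $x^*$ of $V$ is a uniformly stable equilibrium. If $p<4$, this condition on the epigraph is also necessary for $V$ to be non-increasing along all solutions.
\end{corollary}

\begin{proof}
The function $V$ is non-increasing along all solutions exactly when its epigraph has the property of viability for $(F,0)$, so Theorem \ref{main} applies. On each small sphere centred at $x^*$ the minimum of $V$ exceeds $V(x^*)$. Hence a solution starting close enough to $x^*$, at any time, cannot reach this sphere.
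\end{proof}

\section{A viable system which violates the normal inequality}

The number $4$ in Theorem \ref{main} cannot be increased, even for systems of the form \eqref{sys0} with a single regular constraint.

\begin{theorem}
\label{counter}
Let $p>4$. There exist a function $\eta \in C^2(\R^3)$ with $\eta(0)=0$, $\partial_3\eta=1$ and bounded second derivatives, and a $p$-rough field $F$ on $[0,1]$ as in Example {\rm\ref{exrde}}, with the following properties. The set $M=\{\eta \leq 0\}$ has the property of viability for \eqref{sys}, but
\begin{equation*}
\sum_{P_j}\bigl(\nabla\eta(0),F_{st}(0)\bigr) \to +\infty
\end{equation*}
for a sequence of partitions $P_j$ of $[0,1]$ with $|P_j| \to 0$. In particular, \eqref{nag} fails.
\end{theorem}

\begin{proof}
1) \textit{The set.} The numbers $1>\rho_1>\rho_2>\dots>0$ will be chosen in step 2. Take $\chi \in C_c^\infty((-1,1)^2)$ with $\chi(y_1,y_2)=y_2$ near the origin, and let $c=\sup|\nabla\chi|$. Put
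\begin{equation*}
S_j(x_1,x_2)=2^{-j}\rho_j^4\,\chi(x_1/\rho_j,\,x_2/\rho_j^2), \qquad S_{<j}=\sum_{i<j}S_i, \qquad \eta=x_3-\sum_{j \geq 1}S_j.
\end{equation*}
Since $\|S_j\|_2 \leq C2^{-j}$, the function $\eta$ has the stated regularity, and $\nabla\eta(0)$ is a proximal normal to $M$ at $0$. Take $\phi \in C_c^\infty(\R)$ with $\phi(x_1)=x_1$ near $0$ and $|\phi(x_1)| \leq |x_1|$ everywhere. Define
\begin{equation*}
Y_j=\partial_1+(\partial_1S_{<j})\partial_3, \qquad W_j=\partial_2+(\partial_2S_{<j})\partial_3, \qquad Z_j=\phi(x_1)W_j.
\end{equation*}
The fields $Y_j$ and $W_j$ commute. So near the origin $[Y_j,Z_j]=W_j$, and all longer brackets in $Y_j$, $Z_j$ vanish there. Further, $Y_j\eta=-\sum_{i \geq j}\partial_1S_i$ and $W_j\eta=-\sum_{i \geq j}\partial_2S_i$. Since $|x_1| \leq \rho_i$ on the support of $S_i$, we obtain
\begin{equation}
\label{small}
\|Y_j\eta\|_0 \leq c\rho_j^3, \qquad \|Z_j\eta\|_0 \leq c\rho_j^3, \qquad |W_j\eta(0)| \geq 2^{-j}\rho_j^2.
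\end{equation}

2) \textit{The system.} Let $\Omega_j$ be the middle third of the interval $(1-2^{1-j},1-2^{-j})$. Let $\phi_j(t)$ be a smooth function supported in that interval and equal to $1$ on $\Omega_j$. Put $f=-\partial_3$, and let $g$ have the two columns
\begin{equation*}
g_1=\sum_j\varkappa_j\phi_j(t)Y_j, \qquad g_2=\sum_j\varkappa_j\phi_j(t)Z_j.
\end{equation*}
Here $\varkappa_j>0$ is so small that the $j$-th terms have $C^j$ norms in $(t,x)$ at most $2^{-j}$. Then $g$ is smooth and bounded with all its derivatives. The choice of $\varkappa_j$ involves only $\rho_1,\dots,\rho_{j-1}$.

As $p>4$, there is $\vartheta$ with $3/(p-1)<\vartheta<1$. Put
\begin{equation*}
\eps_j=\rho_j^\vartheta, \qquad L_j=\bigl\lfloor|\Omega_j|/(8c\rho_j^3\eps_j)\bigr\rfloor.
\end{equation*}
As $\rho_j \to 0$, the product $L_j\eps_j^p$ is of order $\rho_j^{\vartheta(p-1)-3}$ and tends to zero, while $L_j\eps_j^2\rho_j^2$ is of order $\rho_j^{\vartheta-1}$ and tends to infinity. We may therefore choose the $\rho_j$ successively so that
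\begin{equation}
\label{choice}
L_j(\eps_j/\varkappa_j)^p \leq 2^{-j}, \qquad 2^{-j}L_j\eps_j^2\rho_j^2 \geq j.
\end{equation}

Let $u=0$ outside the intervals $\Omega_j$. On $\Omega_j$ let $u$ make $L_j$ excursions at constant speed. In each excursion it goes from the origin once around the square $[0,\eps_j/\varkappa_j]^2$ and then retraces this loop backwards. Let $\mathbf u$ be the signature of $u$ of step $\lfloor p\rfloor$ on $[0,1)$, and let $\mathbf u$ be the unit element at $t=1$. After each excursion $\mathbf u$ returns to the unit element, having travelled the Carnot--Carath\'eodory length $8\eps_j/\varkappa_j$. By \eqref{choice}, the $p$-th powers of these lengths have a finite sum. Hence $\mathbf u$ is continuous and has finite $p$-variation, so it is a weakly geometric $p$-rough path. Let $F$ be the field of Example \ref{exrde}.

3) \textit{Viability.} On $[0,1)$ the system is the ordinary equation $\dot x=f+g\dot u$. On $\Omega_j$ the path $\varkappa_ju$ moves parallel to one axis at a time, with speed $8L_j\eps_j/|\Omega_j| \leq 1/(c\rho_j^3)$. By \eqref{small}, $|(\nabla\eta,g\dot u)| \leq 1$, whereas $(\nabla\eta,f)=-1$. Thus $\eta$ does not increase along solutions on $[0,1)$, and by continuity on $[0,1]$.

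4) \textit{The sums.} Suppose that $u$ goes once around the square during $[s,t] \subset \overline{\Omega}_j$. Then $\log\mathbf u_{st}$ has no term of degree one, and its term of degree two is given by the signed area. By step 1, $X_{st}(0)=\pm\eps_j^2W_j(0)$, with opposite signs for the two orientations. So for $L_j$ of these loops we have $(\nabla\eta(0),X_{st}(0)) \geq 2^{-j}\eps_j^2\rho_j^2$.

Let $P_j$ contain the time intervals of these $L_j$ loops, and the interval $[1-2^{-j},1]$, for which $X_{st}=0$. Divide the rest of $[0,1]$ into intervals of length at most $2^{-j}$ on which $u$ is affine. For these intervals $X_{st}=g(s,\cdot)(u_t-u_s)$. Their contributions add up to zero, because the loops are closed and $g$ does not depend on $t$ in any $\Omega_i$. The drift contributes $-1$. By \eqref{choice}, the sum over $P_j$ is at least $j-1$, and $|P_j| \leq 2^{-j}$.
\end{proof}

For $p=4$, condition \eqref{nag} is sufficient for viability by Theorem \ref{main}, and condition \eqref{avcond} is necessary and sufficient by Theorem \ref{aver}. The necessity of \eqref{nag} at this value of $p$ remains open.

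\end{document}
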